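\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Sharp robustness thresholds for two-sample tests under blind contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a blinded trial, whoever records, edits or falsifies the outcomes does not know the group of each subject. We study two-sample testing when such an agent sees all $N$ outcomes and replaces a fixed fraction $\eps$ of them. For two $p$-variate normal populations with known common covariance, and $N$ at least a constant multiple of $p$, we find the order of the smallest detectable squared distance between the means. It is $\sqrt p/N$, as for clean data, when $\eps<0.124\ldots$. It is $p/N$ from there up to $0.239\ldots$, it is constant from there up to $1/2$, and it is infinite beyond $1/2$. The three thresholds are the probabilities that a $\chi^2_1$ variable exceeds the medians of $\chi^2_3$, $\chi^2_2$ and $\chi^2_1$. A single test, with finite-sample level and no knowledge of $\eps$, attains all the rates. Its main component is a Wald-type statistic on $O(p)$ features built from the pooled sample. For general parametric models we also identify the fraction at which testing breaks down.
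\end{abstract}

\section{Introduction}

The comparison of a treated group with a control group is among the most common uses of statistics. The data often contain gross errors, and the proportion of such errors need not fall as the study grows. It is therefore important to know which differences can be detected when a fixed fraction of the data is wrong.

To fix notation, let $\{f_\theta:\theta\in\Theta\}$ be a family of densities. Each of $N$ subjects receives an independent label $S_i=\pm1$ with equal probabilities. The clean outcome $Z_i^\circ$ has density $f_{\theta_1}$ if $S_i=1$ and $f_{\theta_2}$ if $S_i=-1$. We wish to test
\begin{equation}\label{hyp}
H_0:\theta_1=\theta_2\quad\text{against}\quad H_1:\theta_1\ne\theta_2 .
\end{equation}
Ghosh, Martin, Basu and Pardo \cite{GMBP} built Wald-type tests of (\ref{hyp}) from the minimum density power divergence estimators of \cite{BHHJ}. Their guarantees, like the optimality theory of \cite{Rieder}, concern a contaminated fraction of order $N^{-1/2}$.

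For a fixed fraction $\eps$, the theory going back to Huber \cite{Huber} shows that alternatives within total variation distance of order $\eps$ cannot be detected at any sample size; see \cite{CGR}. Schrab and Kim \cite{SK} find the same floor for kernel two-sample tests. For one normal mean of norm $\delta$ above this floor, the sample size needed against an adaptive adversary is $\sqrt p/\delta^2+p\eps^2/\delta^4$ up to logarithmic factors \cite{Nar,CHLLN}, and \cite{CHLLN} also settles the oblivious case. The breakdown of given tests is studied in \cite{HSP,KA}.

An observation in Section 2.2 of \cite{GMBP} suggests that two samples may behave better than one. The second order influence function of their statistic vanishes when both samples are contaminated at the same point. Blinding is the design that makes errors act alike on both groups, and its protective role is familiar informally in clinical trials \cite{Buyse}. Its effect on power is less clear, since errors that depend on the outcomes can cancel a true difference.

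We determine how much protection blinding gives. For normal means it removes the floor up to $\eps=0.239\ldots$, and it preserves the clean-data rate, including the dependence on dimension, up to $\eps=0.124\ldots$. Both values are sharp among all tests. The constant $0.239$ is known from $\ell_1$ decoding \cite{DMT}, where it arises from the same Gaussian integral. The main work lies in the threshold $0.124$, at which testing becomes as costly as estimating the difference. We know of no earlier result of this type.

Section 1.1 defines the contamination model. Section 2 treats general families. Section 3 contains the main theorem and the optimal test, and Section 4 gives concluding remarks. All proofs are in Appendix A.

\subsection{Blind contamination: Definition and level of randomization tests}

A \emph{blind $\eps$-contamination} is a map from $Z^\circ=(Z_1^\circ,\dots,Z_N^\circ)$ to $Z=(Z_1,\dots,Z_N)$ such that $\mathcal C=\{i:Z_i\ne Z_i^\circ\}$ has at most $\eps N$ elements. The map may use independent randomization, and it may depend on $\theta_1$, $\theta_2$ and the test. It has no access to $S$. The statistician observes $(S,Z)$. Up to an exponentially rare event, this includes the populations $(1-\eps')F_{\theta_j}+\eps'Q$ with a common $Q$ and $\eps'<\eps$. It also includes any rule that edits the pooled data after inspecting them.

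A test has level $\alpha$ if it rejects with probability at most $\alpha$ under $H_0$ and every blind $\eps$-contamination. For a statistic $T(S,Z)$, the \emph{randomization test} rejects when $T(S,Z)$ exceeds the $(1-\alpha)$-quantile of $T(S^*,Z)$ given $Z$, where $S^*$ is a fresh copy of $S$. Under $H_0$ the labels are independent of $Z$, so this test has level $\alpha$ for all $N$ and $\eps$.

Under $H_1$, given $(Z^\circ,Z)$, the labels are independent with means
\begin{equation}\label{h}
h_i=h(Z_i^\circ),\qquad h=\frac{f_{\theta_1}-f_{\theta_2}}{f_{\theta_1}+f_{\theta_2}} .
\end{equation}
Throughout, we fix a level $\alpha$ and a target power $\gamma$ with $0<\alpha<\gamma<1$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

\section{A General Two-Sample Problem}

Taking expectations under $\bar f=(f_{\theta_1}+f_{\theta_2})/2$, define the margin
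\begin{equation}\label{margin}
M_\eps=E|h|-2\max_{0\le a\le1,\ Ea\le\eps}E(a|h|)
=E|h|-2\min_{\lambda\ge0}\{E(|h|-\lambda)_++\lambda\eps\}.
\end{equation}
The maximum is over functions $a$, and the two forms agree by the Neyman--Pearson lemma. Let $\mathcal A$ be the class of Scheff\'e sets $\{f_\theta>f_{\theta'}\}$, as in \cite{DL}, and put
\[
K_N=\sup_{A\in\mathcal A}\Big|\sum_{i=1}^NS_i\{2\cdot1_A(Z_i)-1\}\Big| .
\]

\begin{theorem}\label{general}
(i) Suppose that $\mathcal A$ has VC dimension $d\ge1$. There is $C=C(\alpha,\gamma)$ such that, if $M_\eps\ge C\sqrt{d/N}$, the randomization test based on $K_N$ has power at least $\gamma$ under every blind $\eps$-contamination.

(ii) Suppose that $M_{\eps'}\le0$ for some $\eps'<\eps$. Then there is a blind $\eps$-contamination under which every level $\alpha$ test has power at most $\alpha+2e^{-2N(\eps-\eps')^2}$.
\end{theorem}

Thus testing breaks down when the most informative $\eps$-fraction of the outcomes carries half of the total variation distance $E|h|$. This is a condition on a ratio, so it does not force the two populations to be far apart.

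\begin{example}[Two normal means with known covariance]\label{ex}\normalfont
Let $f_\theta$ be the $N(\theta,I_p)$ density. Write $\theta_1=\theta+\rho u$ and $\theta_2=\theta-\rho u$, with $\|u\|=1$ and $\rho>0$. Then $h(z)=\tanh\{\rho u^T(z-\theta)\}$ and $E|h|=2\Phi(\rho)-1$. The Scheff\'e sets are half-spaces, so $d=p+1$. If $P(\chi_1^2>q^2)=\eps$, then
\begin{equation}\label{normalmargin}
\frac{M_\eps}{2\Phi(\rho)-1}\ge1-2e^{-q^2/2},\qquad\text{with equality in the limit }\rho\to0 .
\end{equation}
The right side is positive exactly when $q^2$ exceeds $2\log2$, the median of $\chi^2_2$.
\end{example}

\section{Comparing Two Normal Means in Arbitrary Dimension}

We keep the model of Example \ref{ex}. The test based on $K_N$ is guaranteed to detect $\rho^2$ of order $p/N$. On clean data the classical Wald test needs only $\sqrt p/N$. We now determine when this loss can be avoided.

\subsection{Minimax Separation}

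Let $\delta_*=\delta_*(N,p,\eps)$ be the infimum of those $\delta$ for which some level $\alpha$ test has power at least $\gamma$ whenever $\|\theta_1-\theta_2\|\ge\delta$, under every blind $\eps$-contamination. Let $m_j$ be the median of $\chi^2_j$ and put
\[
\eps_j=P(\chi_1^2>m_j),\qquad\text{so that}\qquad\eps_3=0.124\ldots,\quad\eps_2=0.239\ldots,\quad\eps_1=\tfrac12 .
\]

\begin{theorem}\label{main}
Let $\eps\in[0,1)\setminus\{\eps_1,\eps_2,\eps_3\}$. There is a constant $C$ such that, for all $p\ge1$ and $N\ge Cp$,
\[
\delta_*^2\asymp
\begin{cases}
\sqrt p/N,&0\le\eps<\eps_3,\\
p/N,&\eps_3<\eps<\eps_2,\\
1,&\eps_2<\eps<\eps_1,
\end{cases}
\qquad\text{and}\qquad\delta_*=\infty\ \text{ for }\eps>\eps_1 .
\]
Here $C$ and the implied constants depend only on $(\eps,\alpha,\gamma)$. All the upper bounds are attained by one test, which depends only on $(N,p,\alpha)$.
\end{theorem}

The value $\eps_3$ comes from a simple attack. Put $k=\sqrt{m_3}$ and $t=u^T(Z_i^\circ-\theta)$, and replace $t$ by $-t$ whenever $|t|>k$. The pooled distribution is unchanged, so the attack does not reveal $u$. For standard normal $t$ we have $E(t^21_{|t|>k})=1/2$. Hence, to first order in $\rho$, the attack makes the two group means equal.

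The harder statement is that no cheaper attack spoils the clean rate. An adversary can equalize the means with far fewer changes, but it then leaves a trace in the pooled data. It may also expose only a part of $u$, plant false traces, or imitate a wrong value of $\theta$. The next subsection handles all these possibilities together.

\subsection{A Wald-type Statistic and its Asymptotic Power}

Let $x,y$ be independent standard normal variables. Put
\[
F(z)=\min(z^2,k^2),\qquad\Lambda_0=EF(y)=\tfrac12+k^2\eps_3,
\]
and let $\mathbb D$ be the closed unit disc in $\R^2$. In the following inequality, $cx$ and $sy$ play the roles of the exposed and hidden parts of $t$, and $\mu$ is the error in locating $\theta$.

\begin{theorem}\label{ineq}
Let $0\le c\le\sqrt{2/5}$, $s=\sqrt{1-c^2}$ and $\mu\in\R$. There is a measurable map $(A,B):\R\to\mathbb D$ such that
\[
EF\Big(\frac{cx+sy+A(x)+B(x)(y+\mu)}2\Big)\ge\Lambda_0 .
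\]
\end{theorem}

Fix $\eta\in(0,1)$. Measurable maps into $\mathbb D$ can be approximated in measure by continuous ones. For a continuous map, the expectations below are continuous in $(c,\mu_1,\mu_2)$. By compactness there is therefore a finite family $\mathcal W$ of continuous maps $(A,B):\R\to\mathbb D$, depending only on $\eta$, such that for all $|\mu_1|,|\mu_2|\le4$:
\begin{itemize}
\item[(W1)] for each $c\in[0,\sqrt{2/5}]$, some member satisfies
\[
EF\big(\tfrac12\{cx+sy+A(x+\mu_1)+B(x+\mu_1)(y+\mu_2)\}\big)>\Lambda_0-\eta;
\]
\item[(W2)] some member satisfies $E\{xA(x+\mu_1)\}>\sqrt{2/\pi}-\eta$.
\end{itemize}
For (W2), approximate $A=\mathrm{sgn}(\cdot-\mu_1)$ and take $B=0$.

Put $R=\lceil900/\eta^4\rceil$. For each subspace $V\subset\R^p$, fix an $\eta$-net $\mathcal N(V)$ of its unit sphere with at most $(3/\eta)^{\dim V}$ points. The statistic is built in three steps, with all choices made by fixed measurable rules. Only the last step uses the labels.

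\medskip\noindent\textbf{Step 1 (centering).} Choose $\widehat\theta$ so that every slab $\{z:|v^T(z-\widehat\theta)|\le2\}$, $\|v\|=1$, contains more than half of the $Z_i$. If no such point exists, take $\widehat\theta=0$. Put $\xi_i=Z_i-\widehat\theta$ and start with weights $\omega_i=1$.

\medskip\noindent\textbf{Step 2 (weighting).} Given $V$, consider $(A,B)\in\mathcal W$, $e\in\mathcal N(V)$ and a unit vector $v\perp V$. Define
\begin{equation}\label{w}
w(\xi)=A(e^T\xi)+B(e^T\xi)\,v^T\xi,\qquad D(\xi)=w(\xi)^2-A(e^T\xi)^2-B(e^T\xi)^2 .
\end{equation}
Call $D$ a \emph{violation} if $N^{-1}\sum_i\omega_iD(\xi_i)>\eta$.

A round starts with $V$ equal to the span of the first coordinate vector $v_0$. While a violation exists and fewer than $R$ have been recorded in the round, record one and add its vector $v$ to $V$. If the round ends with fewer than $R$ violations, stop and keep the current $\omega$ and $V$. Otherwise, with $D_1,\dots,D_R$ the recorded violations, put
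\[
\Gamma_i=\Big(\sum_{l=1}^RD_l(\xi_i)\Big)_+,\qquad\Gamma_{\max}=\max_{i:\,\omega_i>0}\Gamma_i,
\]
multiply each $\omega_i$ by $1-\Gamma_i/\Gamma_{\max}$, and start a new round. Each update sets a positive weight to zero, so there are at most $N+1$ rounds. At the end $\dim V\le R$ and no violation exists.

\medskip\noindent\textbf{Step 3 (the statistic).} Let $\Pi$ be the orthogonal projection in $\R^N$ onto the span of the vectors
\[
\big(A(e^T\xi_i)\big)_{i\le N},\qquad\big(\omega_iA(e^T\xi_i)\big)_{i\le N},\qquad\big(\omega_iB(e^T\xi_i)\xi_{ij}\big)_{i\le N},
\]
for $(A,B)\in\mathcal W$, $e\in\mathcal N(V)$ and $j\le p$. Its rank is at most $C_\eta p$. Define
\[
T_N^{(\eta)}=S^T\Pi S-\mathrm{tr}\,\Pi .
\]
This is the centered Wald statistic, with the null variance, for the linear regression of the labels on these features.

\medskip
The weight update is the filter of \cite{DKK16}. The idea of filtering when many directions are abnormal, and otherwise treating a small subspace separately, appears in \cite{DKK18}. Here the abnormality is measured conditionally on the directions already found. Together with Theorem \ref{ineq}, this gives the exact threshold.

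\begin{theorem}\label{power}
Fix $\eps<\eps_3$ and $0<\eta\le(\eps_3-\eps)/5$. Consider any sequence of problems with $N/p\to\infty$, $\rho\to0$ and $N\rho^2/\sqrt p\to\infty$, under any blind $\eps$-contaminations. At every fixed level, the power of the randomization test based on $T_N^{(\eta)}$ tends to one.
\end{theorem}

The test in Theorem \ref{main} rejects if $K_N$ is significant at level $\alpha/2$, or if $T_N^{(2^{-j})}$ is significant at level $\alpha2^{-j-1}$ for some $1\le j\le N$.

\subsection{Special Cases: Fixed Group Sizes and Very High Dimensions}

The group sizes in \cite{GMBP} are fixed in advance. Equal fixed sizes give the same answer as random labels.

\begin{theorem}\label{fixed}
Theorem \ref{main} remains true when $N$ is even, $S$ is uniform on the sign vectors with $\sum_iS_i=0$, and the tests are calibrated by permuting the labels.
\end{theorem}

The condition $N\ge Cp$ cannot be dropped, however small the positive fraction $\eps$ is.

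\begin{theorem}\label{high}
For every $\eps>0$ there is $c_0=c_0(\eps,\alpha,\gamma)>0$ such that $\delta_*^2\ge c_0\sqrt{p/N}$ whenever $N\le c_0p$.
\end{theorem}

\section{Concluding remarks}

Blinding allows consistent detection of arbitrarily small differences under a fixed fraction of adversarial errors. For normal means we have found the fractions at which the clean rate, consistency and finally all guaranteed power are lost. The lower bounds apply to every test, including those of \cite{GMBP} with a data-driven tuning parameter.

The results concern rates. The constant $C_\eta$ is very large, and we do not claim that $K_N$ can be computed efficiently. We have not treated the three critical values of $\eps$, unequal allocation, or the range $c_0p<N<Cp$. Since $K_N$ is affine invariant, the rates for $\eps>\eps_3$ also hold in Mahalanobis distance when the common covariance is unknown. Whether $\eps_3$ remains the first threshold in that case is open.

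\appendix
\section{Proof of Results}

In the lower bounds, an attack that would change more than $\eps N$ outcomes is abandoned and the data are left clean. Suppose the changes are independent, with average probability at most $\eps'<\eps$. By Hoeffding's inequality, this convention then alters the law of the data by at most $e^{-2N(\eps-\eps')^2}$ in total variation.

\subsection{Proof of Theorem \ref{general}}

(i) The VC bound for Rademacher averages \cite[Section 8.3]{Ver} gives $E\{K_N(S^*,Z)\mid Z\}\le C_1\sqrt{dN}$. So the critical value is at most $C_1\sqrt{dN}/\alpha$.

Let $g=2\cdot1_{\{h>0\}}-1$, and let $\lambda\in[0,1]$ attain the minimum in (\ref{margin}). By (\ref{h}), given $(Z^\circ,Z)$, the sum $\sum_iS_ig(Z_i)$ has variance at most $N$ and mean
\[
\sum_ih_ig(Z_i)\ge\sum_i|h_i|-2\sum_{i\in\mathcal C}|h_i|\ge\sum_i\{|h_i|-2(|h_i|-\lambda)_+\}-2\lambda\eps N .
\]
The right side has expectation $NM_\eps$ and variance at most $N$. Applying Chebyshev's inequality twice, we get $K_N\ge NM_\eps-C_2(\gamma)\sqrt N$ with probability at least $\gamma$. This proves (i).

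(ii) Scaling down a maximizer in (\ref{margin}) gives a function $a$ with $0\le a\le1$, $Ea\le\eps'$ and $E(a|h|)=E|h|/2=Eh_+=Eh_-$. Therefore
\[
E(ah_+)=E\{(1-a)h_-\},\qquad E(ah_-)=E\{(1-a)h_+\}.
\]
Move each outcome $z$ with $h(z)\neq0$ independently with probability $a(z)$. If $h(z)>0$, draw the new value from the density proportional to $(1-a)h_-\bar f$. If $h(z)<0$, use $(1-a)h_+\bar f$. This kernel maps the signed density $h\bar f=(f_{\theta_1}-f_{\theta_2})/2$ to
\[
(1-a)h\bar f+(1-a)h_-\bar f-(1-a)h_+\bar f=0 .
\]
Thus both groups have the same law after the attack. For at least one $j\in\{1,2\}$, the probability of a move under $f_{\theta_j}$ is at most $\eps'$. The same kernel, applied under the null pair $(\theta_j,\theta_j)$, gives the same law of $(S,Z)$. Enforcing the budget under both hypotheses proves (ii). \done

\subsection{Proof of Inequality (\ref{normalmargin})}

We may assume $\eps>0$. For a continuous positive variable $X$, let
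\[
\sigma(X)=\min_{\lambda\ge0}\{E(X/EX-\lambda)_++\lambda\eps\}
\]
be the share of $EX$ carried by its upper $\eps$-tail. With $U=|\rho+y|$, the left side of (\ref{normalmargin}) equals $1-2\sigma(\tanh\rho U)$. Also $\sigma(|y|)=e^{-q^2/2}$.

The difference $\tanh(\rho U)/E\tanh(\rho U)-U/EU$ has mean zero. It changes sign once, from $+$ to $-$, as $U$ grows. Hence $\sigma(\tanh\rho U)\le\sigma(U)$.

The log ratio of the densities of $U/EU$ and $|y|/E|y|$ at $z$ has the form $\log\cosh(b_1z)+b_2z^2+b_3$, which is strictly concave in $z^2$. The two densities have equal masses and equal means, so their difference has the sign pattern $-,+,-$. By the cut criterion \cite{KN}, $U/EU$ is the smaller in the convex order. Hence $\sigma(U)\le\sigma(|y|)$. The limit follows because $\rho^{-1}\tanh(\rho U)\to|y|$ in $L_1$. \done

\subsection{Proof of Theorem \ref{main}}

\emph{Upper bounds.} The combined test has level $\alpha$ by the union bound. If $\eps<\eps_2$, then (\ref{normalmargin}) gives $M_\eps\ge c_\eps\min(\rho,1)$ with $c_\eps>0$. By Theorem \ref{general}(i), the power is at least $\gamma$ once $N\ge C_1p$ and $\rho^2\ge C_1p/N$. If $\eps<1/2$, then $M_\eps\ge2\Phi(\rho)-1-2\eps$ is bounded away from zero for large $\rho$. This gives the bound of order one.

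Let $\eps<\eps_3$, and suppose that no constants work for the rate $\sqrt p/N$. Then there is a sequence of problems with $N/p\to\infty$, $N\rho^2/\sqrt p\to\infty$ and power below $\gamma$. By the previous paragraph, eventually $\rho^2<C_1p/N$, so $\rho\to0$. This contradicts Theorem \ref{power}, applied with a fixed $\eta=2^{-j}\le(\eps_3-\eps)/5$.

\medskip\emph{Lower bounds for $\eps>\eps_2$.} Fix $\eps'\in(\eps_2,\eps)$. By the limit in (\ref{normalmargin}), $M_{\eps'}<0$ at some fixed $\rho>0$. Theorem \ref{general}(ii) gives $\delta_*\ge2\rho$ for large $N$. If $\eps>1/2$, the choice $a\equiv1/2$ shows that $M_{1/2}\le0$ for every $\rho$, so $\delta_*=\infty$.

\medskip\emph{The lower bound $\sqrt p/N$.} We use the second moment method \cite{IS}. Take $\theta=0$, and let $u,u'$ be independent and uniform on $\{\pm p^{-1/2}\}^p$. Put $\tau=u^Tu'$. Then $Ee^{b\tau}\le e^{b^2/(2p)}$, and consequently $Ee^{b\tau^2}\le(1-2b/p)^{-1/2}$ for $0\le b<p/2$.

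Let $L_u$ be the likelihood ratio of $(S,Z)$ with respect to the clean null. The average power of a level $\alpha$ test is at most $\alpha+\{EE_0(L_uL_{u'})-1\}^{1/2}$. For clean data,
\[
EE_0(L_uL_{u'})=Ee^{N\rho^2\tau}\le e^{N^2\rho^4/(2p)},
\]
which gives the bound.

\medskip\emph{The lower bound $p/N$ for $\eps>\eps_3$.} Treat the outcomes independently and drop the index $i$. The law of $t=u^TZ^\circ$ tends to $N(0,1)$ in total variation as $\rho\to0$. By a maximal coupling, generate from $t$ a standard normal $\bar t$ with $P(\bar t\ne t)\to0$. Put
\[
t'=\bar t\,\mathrm{sgn}(\kappa-|\bar t|),\qquad Z=Z^\circ+(t'-t)u .
\]
Then $t'\sim N(0,1)$. The component of $Z^\circ$ orthogonal to $u$ is independent of $(S,t')$, so $Z\sim N(0,I_p)$.

Since $\rho^{-1}\tanh(\rho t)-\bar t\to0$ in $L_2$, we have, uniformly in $\kappa$,
\[
\rho^{-1}E(St')\to E\{y^2\,\mathrm{sgn}(\kappa-|y|)\}=2P(\chi_3^2\le\kappa^2)-1 .
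\]
The limit is strictly increasing and vanishes at $k$. By continuity in $\kappa$, for small $\rho$ we can choose $\kappa=\kappa_\rho\to k$ with $E(St')=0$. The probability of a change tends to $\eps_3$, so it is at most $(\eps+\eps_3)/2$ for all $\rho\le\rho_0$, where $0<\rho_0\le1$.

Put $a(t')=E(S\mid t')$. Then $L_u=\prod_i\{1+S_ia(u^TZ_i)\}$. The Hermite coefficients $a_0$ and $a_1$ of $a$ vanish, and $\sum_ja_j^2\le E\tanh^2(\rho t)\le2\rho^2$. As in the hidden-direction calculation of \cite{DKS},
\[
EE_0(L_uL_{u'})=E\Big(1+\sum_{j\ge2}a_j^2\tau^j\Big)^N\le Ee^{2N\rho^2\tau^2}\le(1-4N\rho^2/p)^{-1/2}.
\]
Take $\rho^2$ to be a small multiple of $p/N$. Take $C$ so large that $\rho\le\rho_0$ and enforcing the budget costs less than $(\gamma-\alpha)/2$. The average power is then below $\gamma$. \done

\subsection{Proof of Theorem \ref{ineq}}

We use two numerical facts. First, $\log10<k^2<2.4$, as $k^2=2.365\ldots$. Second,
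\begin{equation}\label{num}
\int_0^1v^2e^{2(1-v^2)}dv=\frac{e^2}8\sqrt{\frac\pi2}\,P(\chi_3^2\le4)=0.85\ldots<1 .
\end{equation}

\emph{Preliminaries.} For $X\sim N(m,\sigma^2)$, write $\Lambda(m,\sigma)=EF(X)$. This is even in $m$. Let $m>0$, and let $G$ and $g$ be the distribution function and density of the length of an $N((m,0,0)^T,\sigma^2I_3)$ vector. Thus
\[
g(z)=\frac z{m\sigma}\Big\{\phi\Big(\frac{z-m}\sigma\Big)-\phi\Big(\frac{z+m}\sigma\Big)\Big\}.
\]
If $f$ is the density of $|X|$, then $z^2f(z)/g(z)=mz\coth(mz/\sigma^2)$ is increasing in $z$. These formulas give
\begin{equation}\label{trunc}
E(X1_{|X|\le z})=mG(z),\qquad E(X^21_{|X|\le z})\le(m^2+\sigma^2)G(z).
\end{equation}
In particular $\partial_m\Lambda=2mG(k)>0$. By the heat equation and Anderson's inequality,
\[
\partial\Lambda/\partial(\sigma^2)=G(k)+m\,\partial_mG(k)\le G(k)=\partial\Lambda/\partial(m^2).
\]
Hence
\begin{equation}\label{circle}
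\Lambda(m,\sigma)\ge\Lambda_0\qquad\text{if }m^2+\sigma^2=1 .
\end{equation}

For $a\ge0$, put $r=\sqrt{a^2+s^2}$ and $\lambda=(1+1/r)/2$. We claim that
\begin{equation}\label{mid}
J(a):=2\Lambda(\lambda a,\lambda s)-\Lambda(a,s)\ge\Lambda_0 .
\end{equation}
From now on $X\sim N(a,s^2)$, and $f,g,G$ refer to this law. Recall that $s^2\ge0.6$.

\medskip\emph{The case $r\le1$.} Let $H(b)=\Lambda(ba,bs)$ for $b\ge1$, and put $z=k/b$. Then
\[
H''(b)=2z^3f(z)\Big\{\int_0^1v^2\frac{f(vz)}{f(z)}\,dv-1\Big\}.
\]
Since $f(z)$ is proportional to $e^{-z^2/(2s^2)}\cosh(az/s^2)$ and $z^2/(2s^2)\le2$, we have $f(vz)/f(z)\le e^{2(1-v^2)}$. By (\ref{num}), $H$ is concave. So $2H(\lambda)\ge H(1)+H(1/r)$, and (\ref{circle}) gives (\ref{mid}).

\medskip\emph{The case $r>1$.} Here $a>c$, and $J(c)=\Lambda(c,s)\ge\Lambda_0$. It suffices to show that $J'(a)\ge0$. Put $z=k/\lambda=2kr/(1+r)$, so that $k\le z\le k\sqrt r$. From $d\lambda/da=-a/(2r^3)$ and (\ref{trunc}),
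\[
\frac d{da}\Lambda(\lambda a,\lambda s)=2\lambda^2aG(z)-\frac{\lambda a}{r^3}E(X^21_{|X|\le z})\ge a\lambda(2\lambda-1/r)G(z)=a\lambda G(z).
\]
Thus $J'(a)\ge2ak\{G(z)/z-G(k)/k\}$. We show that $G(\zeta)/\zeta$ increases on $(0,z]$.

First, $z(z-a)$ decreases in $r$ when $s$ is fixed. Indeed,
\[
\frac d{dr}\{z(z-a)\}=\frac z{ar(1+r)}\{a(2z-a)-r^2(1+r)\},
\]
and for $r\ge1$,
\[
a(2z-a)\le z^2/2+a^2\le1.2r+r^2-0.6\le r^3+r^2 .
\]
So $z(z-a)\le k(k-c)$. The convex function $3c^2-kc+k^2-3$ is negative at $c=0$ and at $c=\sqrt{2/5}$. Hence $k(k-c)\le3s^2$, and by convexity $\zeta(\zeta-a)\le3s^2$ for all $\zeta\in(0,z]$.

Next, $g(\zeta)$ is proportional to $\zeta^2e^{-\zeta^2/(2s^2)}\sinh(b)/b$, where $b=a\zeta/s^2$. By Euler's product, $\log\{\sinh(b)/b\}$ is concave in $b^2$. Its derivative with respect to $b^2$ is $(b\coth b-1)/(2b^2)\ge(b-1)/(2b^2)$. For $0<v<1$ it follows that
\[
\frac{g(v\zeta)}{g(\zeta)}\le v^2\exp\Big[(1-v^2)\Big\{\frac{\zeta(\zeta-a)}{2s^2}+\frac12\Big\}\Big]\le v^2e^{2(1-v^2)} .
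\]
By (\ref{num}), $G(\zeta)\le\zeta g(\zeta)$. So $G(\zeta)/\zeta$ increases, and (\ref{mid}) is proved.

\medskip\emph{Averaging over $x$.} Define
\[
\Psi(x)=\max_{(A,B)\in\mathbb D}EF\big(\tfrac12\{cx+sy+A+B(y+\mu)\}\big),\qquad\psi(a)=\tfrac12\{\Lambda(a,s)+\Lambda_0\},
\]
where the expectation is over $y$ only. Fix $a\ge0$ and take $B=s/r$. If $|cx+B\mu|\ge a$, take $A=\pm a/r$ with the sign of $cx+B\mu$. The argument of $F$ then has standard deviation $\lambda s$, and its mean has modulus at least $\lambda a$. By (\ref{mid}), $\Psi(x)\ge\psi(a)$. A centered normal law is symmetric and unimodal, so
\[
P\{\Psi(x)\ge\psi(a)\}\ge P(|cx+B\mu|\ge a)\ge P(|cx|\ge a).
\]
The function $\psi$ is continuous and strictly increasing. Hence $\Psi(x)$ stochastically dominates $\psi(|cx|)$, and
\[
E\Psi(x)\ge\tfrac12\{EF(cx+sy)+\Lambda_0\}=\Lambda_0 .
\]
A measurable choice of the maximizer in $\Psi$ completes the proof. \done

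\subsection{Proof of Theorem \ref{power}}

Write $Y_i=Z_i^\circ-\theta=\rho S_iu+W_i$, where the $W_i$ are independent $N(0,I_p)$ vectors. We need a standard uniform law of large numbers for projections; compare \cite{BKN}.

\begin{lemma}\label{ulln}
Fix an integer $d$ and a compact metric space $\mathcal K$. Let $H$ be continuous on $\R^d\times\mathcal K$, with $|H(\mathbf y,\kappa)|\le C(1+\|\mathbf y\|^2)$. If $N/p\to\infty$ and $\rho\to0$, then
\[
\sup_{U,\kappa}\Big|\frac1N\sum_iH(U^TY_i,\kappa)-EH(\mathbf y,\kappa)\Big|\to0
\]
in probability. Here $\mathbf y\sim N(0,I_d)$, and $U$ ranges over the $p\times d$ matrices with orthonormal columns.
\end{lemma}

\noindent\emph{Proof.} The matrix $N^{-1}\sum_iW_iW_i^T-I_p$ tends to zero in operator norm \cite[Section 4.6]{Ver}. Let $g$ be $1$-Lipschitz. With probability tending to one, $N^{-1}\sum_ig(U^TW_i)$ is $2$-Lipschitz in $U$ for the Frobenius norm. For fixed $U$, it deviates from its mean by more than $b$ with probability at most $2e^{-Nb^2/2}$. A $b$-net of the matrices $U$ has at most $(1+2\sqrt d/b)^{dp}=e^{o(N)}$ points. So the convergence is uniform in $U$ for each Lipschitz $g$, and also for the second moments.

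It follows that the empirical law of $U^TW_i$ tends to $N(0,I_d)$ in the quadratic Wasserstein distance, uniformly in $U$. Replacing $W_i$ by $Y_i$ changes this distance by at most $\rho$. The lemma follows from the growth bound and the uniform continuity of $H$ on compact sets. \done

\medskip
The inequalities below hold with probability tending to one. Put $\Delta=\eps_3-\eps$. For vectors in $\R^N$, write $\langle a,b\rangle_N=N^{-1}\sum_ia_ib_i$ and let $\|\cdot\|_N$ be the corresponding norm.

\medskip\emph{The center.} By Lemma \ref{ulln}, applied to a continuous minorant of $1_{[-2,2]}$, every slab of Step 1 centered at $\theta$ contains a fraction at least $0.9-\eps>1/2$ of the $Z_i$. So an admissible center exists. In every direction the slabs at $\theta$ and $\widehat\theta$ share an observation. Hence $\|\widehat\theta-\theta\|\le4$.

\medskip\emph{Clean outcomes keep almost all their weight.} Consider a round that records $R$ violations, with orthonormal directions $U=(v_0,\dots,v_R)$. Put $\mu=U^T(\theta-\widehat\theta)$, so that $\|\mu\|\le4$. Evaluate $D_l$ at a point whose coordinates along $U$ are $\mathbf y+\mu$, with $\mathbf y\sim N(0,I_{R+1})$. This gives
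\[
D_l=\{2A_lB_ly_l+B_l^2(y_l^2-1)\}+\{2A_lB_l\mu_l+B_l^2(2\mu_ly_l+\mu_l^2)\},
\]
where $(A_l,B_l)\in\mathbb D$ is a function of $y_0,\dots,y_{l-1}$. The first brackets are martingale differences with conditional variance $4A_l^2B_l^2+2B_l^4\le2$. The second bracket has mean modulus at most $3|\mu_l|+\mu_l^2$. Therefore
\[
E\Big|\sum_{l=1}^RD_l\Big|\le\sqrt{2R}+12\sqrt R+16<30\sqrt R .
\]
The choices from $\mathcal W$, the coordinates of the vectors $e$ along $U$, and $\mu$ range over a compact set. Lemma \ref{ulln} thus gives, simultaneously for all such rounds,
\[
\sum_{i\notin\mathcal C}\omega_i\Gamma_i\le30\sqrt R\,N .
\]
By the definition of a violation, $\sum_i\omega_i\Gamma_i\ge R\eta N$. So in each round at most a fraction $30/(\eta\sqrt R)\le\eta$ of the removed weight comes from clean outcomes. The total weight removed is at most $N$. The final weights therefore satisfy
\begin{equation}\label{loss}
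\sum_{i\notin\mathcal C}(1-\omega_i)\le\eta N .
\end{equation}

\emph{The features retain a fixed part of the signal.} For the final subspace $V$, write $u=ce_*+sv$, with $c,s\ge0$ and unit vectors $e_*\in V$ and $v\perp V$. If $s=0$, the vector $v$ is not needed. Choose $e\in\mathcal N(V)$ with $\|e-e_*\|\le\eta$, and put
\[
t_i=u^TY_i,\qquad\tilde t_i=(ce+sv)^TY_i,\qquad\mu_1=e^T(\theta-\widehat\theta),\qquad\mu_2=v^T(\theta-\widehat\theta).
\]
Lemma \ref{ulln} is uniform, so it applies to these data-dependent quantities. It gives $\|\tilde t\|_N=1+o_P(1)$ and $\|t-\tilde t\|_N\le\eta+o_P(1)$. We claim that
\begin{equation}\label{proj}
\|\Pi\tilde t\|_N\ge2\Delta .
\end{equation}

Suppose first that $c^2\le2/5$. Take the pair given by (W1) and define $w$ by (\ref{w}). Put $w_i=w(\xi_i)$ and $w_i^\circ=w(Z_i^\circ-\widehat\theta)$. We have $z^2\ge4F(z/2)$ and $0\le F\le k^2$. By (\ref{loss}), (W1) and Lemma \ref{ulln},
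\begin{align*}
\frac1N\sum_i\omega_i(\tilde t_i+w_i)^2
&\ge\frac4N\sum_iF\Big(\frac{\tilde t_i+w_i^\circ}2\Big)-4k^2(\eps+\eta)\\
&\ge2+4k^2\Delta-14\eta-o_P(1).
\end{align*}
Since no violation remains, $N^{-1}\sum_i\omega_iw_i^2\le1+\eta$. Expanding the square gives
\[
2\langle\tilde t,\omega w\rangle_N\ge4k^2\Delta-15\eta-o_P(1)\ge6\Delta .
\]
The vector $\omega w=(\omega_iw_i)$ lies in the range of $\Pi$, and $\|\omega w\|_N^2\le1+\eta\le2$. This proves (\ref{proj}) in the first case.

Suppose next that $c^2>2/5$. Take $A$ from (W2), and put $A_i=A(e^T\xi_i)$. We have
\[
\frac1N\sum_{i\in\mathcal C}|\tilde t_i|\le\frac1N\sum_i(|\tilde t_i|-k)_++k\eps=2\phi(k)-k\Delta+o_P(1).
\]
As $|A|\le1$, comparison with the clean data gives
\[
\frac1N\sum_i\tilde t_iA_i\ge c\sqrt{2/\pi}-\eta-4\phi(k)+2k\Delta-o_P(1).
\]
Because $k^2>\log10$, we have $4\phi(k)=2e^{-k^2/2}\sqrt{2/\pi}<c\sqrt{2/\pi}$. Also $2k>3$, so the right side exceeds $2\Delta$. The vector $(A_i)$ lies in the range of $\Pi$ and has norm at most one. This proves (\ref{proj}) in the second case.

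Now $h_i=\tanh(\rho t_i)$, so $|h_i-\rho t_i|\le\rho^3|t_i|^3$ and $\|h-\rho t\|_N=o_P(\rho)$. Together with (\ref{proj}), this gives, in the Euclidean norm,
\begin{equation}\label{signal}
\|\Pi h\|^2\ge\Delta^2N\rho^2 .
\end{equation}

\emph{The power.} Let $\Pi_0$ be $\Pi$ with its diagonal set to zero. Then $\|\Pi_0\|_{\rm op}\le1$ and $\|\Pi_0\|_F^2\le C_\eta p$. With $\zeta=S-h$,
\[
T_N^{(\eta)}=\|\Pi h\|^2-\sum_i\Pi_{ii}h_i^2+2\zeta^T\Pi_0h+\zeta^T\Pi_0\zeta .
\]
By the Cauchy--Schwarz inequality,
\[
\sum_i\Pi_{ii}h_i^2\le\Big(C_\eta p\sum_ih_i^4\Big)^{1/2}=O_P(\rho^2\sqrt{pN})=o_P(N\rho^2).
\]
Given $(Z^\circ,Z)$, the matrix $\Pi$ is fixed and the $\zeta_i$ are independent and centered. So the last two terms have conditional mean zero. Their conditional variances are at most $4\|h\|^2=O_P(N\rho^2)$ and $2C_\eta p$. By (\ref{signal}), $T_N^{(\eta)}\ge\{\Delta^2-o_P(1)\}N\rho^2$. By Chebyshev's inequality, the critical value at level $\alpha'$ is at most $(2C_\eta p/\alpha')^{1/2}=o(N\rho^2)$. \done

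\subsection{Proof of Theorem \ref{fixed}}

For the lower bounds, condition on $S$. The outcomes are then independent, with $N/2$ in each group. The average probability of a change, the Hoeffding bound and the second moments are all as before.

For the upper bounds we again argue along sequences. The laws of large numbers for the clean data are unchanged. Passing to a subsequence, either $\rho\to\infty$ or $\rho$ is bounded. In the first case, with $g=2\cdot1_{\{h>0\}}-1$,
\[
K_N\ge\sum_iS_ig(Z_i^\circ)-2\eps N=N\{1-2\eps-o_P(1)\}.
\]

Suppose that $\rho$ is bounded. Let $\mathcal P$ be the product law on sign vectors with means $h_i$. Given $(Z^\circ,Z)$, the labels have the law $\mathcal P$ conditioned on $\sum_iS_i=0$. Split the indices into three blocks of nearly equal size. With respect to $\mathcal P$, the labels outside a block $I$ have density at most
\[
\max_j\mathcal P\Big(\sum_{i\in I}S_i=j\Big)\Big/\mathcal P\Big(\sum_{i=1}^NS_i=0\Big).
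\]
By the Kolmogorov--Rogozin inequality, the numerator is at most $C\{\sum_{i\in I}(1-h_i^2)\}^{-1/2}=O_P(N^{-1/2})$. The denominator, divided by $2^{-N}\binom N{N/2}\asymp N^{-1/2}$, is the likelihood ratio of $Z^\circ$ under fixed sizes with respect to random labels. The reciprocal of this ratio has mean at most one under fixed sizes. Hence the density is $O_P(1)$.

Each linear or quadratic form in $S-h$ used for Theorems \ref{general}(i) and \ref{power} is a sum of at most six terms, each involving at most two blocks. Under $\mathcal P$ these terms are centered and orthogonal. So all the $O_P$ bounds on these forms persist. The same argument with $h=0$, using the subadditivity of $K_N$ over blocks, shows that the permutation critical values are $O(\sqrt{pN})$ for $K_N$ and $O(\sqrt p)$ for $T_N^{(\eta)}$, for every $Z$. The upper bounds follow as before. \done

\subsection{Proof of Theorem \ref{high}}

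We use a coupling, as is done for other testing problems in \cite{ASZ,Nar}. Let $\theta=0$, let $u$ be uniform on the unit sphere, and assume $p\ge4N$. Regard $Z^\circ$ as an $N\times p$ matrix and put $t=Z^\circ u$. Let $X$ be a standard normal $N\times p$ matrix, independent of $u$, with law $Q$. Given $(S,t)$, the matrix $Z^\circ$ has the law $Q_t$ of $X$ given $Xu=t$.

For almost every $t$, we have $dQ_t/dQ=f(t\mid X)/\prod_i\phi(t_i)$. Here $f(\cdot\mid X)$ is the density of $Xu$ given $X$, which is continuous. Let $u'$ be an independent copy of $u$, and put $\tau=u^Tu'$. The function $E\{f(t\mid X)f(t'\mid X)\}$ is a density of $(Xu,Xu')$. Given $\tau$, this pair is normal with coordinatewise correlation $\tau$. Letting $t'\to t$ and using Fatou's lemma, we get
\[
E_Q\Big(\frac{dQ_t}{dQ}\Big)^2\le E\Big\{(1-\tau^2)^{-N/2}e^{\|t\|^2\tau/(1+\tau)}\Big\}\le\frac{b_p}{b_{p-N}}\exp\Big\{\frac{\|t\|^4}{2(p-N)}\Big\}.
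\]
In the last step we used $\tau/(1+\tau)\le\tau$, the density $b_p(1-\tau^2)^{(p-3)/2}$ of $\tau$, and the sub-Gaussian bound for a coordinate of the sphere in $\R^{p-N}$. Since $b_p=\Gamma(p/2)/\{\sqrt\pi\,\Gamma((p-1)/2)\}$, we have $\log(b_p/b_{p-N})=O(N/p)$. Therefore $\mathrm{KL}(Q_t,Q)\le C_1(N+\|t\|^4)/p$.

The rows are independent under $Q$. By Marton's inequality \cite{Marton}, $Q_t$ and $Q$ can be coupled so that the expected number of differing rows is at most $\{N\,\mathrm{KL}(Q_t,Q)/2\}^{1/2}$. The adversary knows $t$, and draws $Z$ from this coupling given $Z^\circ$. After averaging over $u$, the matrix $Z$ has law $Q$ and is independent of $S$, as under the clean null.

Take $\rho^2=c_1\sqrt{p/N}$, which is at least one when $N\le c_1^2p$. As $E\|t\|^2=N(1+\rho^2)$, the expected number of changed rows is at most $C_2c_1N$. The budget is thus exceeded with probability at most $C_2c_1/\eps$. For small $c_1$ this is less than $\gamma-\alpha$, and the average power is below $\gamma$. \done

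\end{document}
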